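# Revealing graph bandits when the budget is too small to learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays $n$ nodes of an unknown undirected graph with $d$ nodes and sees whom each of them influences. We ask what share of the oracle's payoff it can secure when $n$ is too small to locate the best nodes. We treat the total number of influences and also the number of *distinct* influenced nodes. Suppose that the oracle obtains $\lambda d$ and that $n\ge 80\sqrt d\log d$. For both objectives we prove that the minimax share is
$$\max_{j\ge1}\ \min\left\{(\lambda/j)^j,\ (n/d)^{1/(j+1)}\right\},$$
up to universal constants in front of the expression and in front of $\lambda$. Its exponent has infinitely many phase transitions. When the oracle reaches half of the network and $d/n\to\infty$, the share is $\exp\big(-(1+o(1))\sqrt{\tfrac12\log(d/n)\log\log(d/n)}\big)$. Our algorithms need no assumption on the degree distribution.

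## 1 Introduction

In the *revealing graph bandit* of Carpentier and Valko (2016), an advertiser repeatedly gives a product to one member of an unknown social network and learns who buys it as a result. If influence is mutual, a person who keeps appearing among the buyers is likely to be influential. Their algorithm BARE uses this to obtain small regret without trying every node.

This requires a budget large enough for the best node to appear many times. What can the advertiser secure with less? Regret does not answer the question, because it is then linear in the worst case for every strategy. It does not separate a strategy that earns a tenth of the optimum from one that earns almost nothing.

The question cannot be avoided if *each customer buys only once*. The $n$ seeds of an optimal campaign then win at most $d/n$ new customers each on average. A seed with that many neighbors appears about once in $n$ random rounds, whatever the value of $n$.

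We determine the best guaranteed share for both objectives. Without the identities of the influenced nodes, it is $O(n/d)$. With them, it is attained by waiting until a node has been *nominated*, that is, influenced, by $j$ random nodes. The right $j$ is unbounded as the oracle's payoff approaches $d$. For the total influence, a parameter-free ranking rule is optimal. For distinct customers, neighborhoods may overlap arbitrarily, and we introduce an algorithm, SIEVE, that deals with this. Our lower bounds hold against all adaptive strategies.

Playing a neighbor of a random node exploits the *friendship paradox* (Feld, 1991). Cohen, Havlin and ben-Avraham (2003) proposed it for immunization, and the idea of requiring several nominations also comes from that literature. Avrachenkov et al. (2014) rank nodes by their nominations and inspect the top of the list, with an analysis for heavy-tailed degrees. Our first algorithm is this rule followed by a greedy phase. What is new about it is the worst-case optimality. Brautbar and Kearns (2010) search for high-degree nodes when each visited neighbor costs a separate query.

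Worst-case guarantees for *covering* an unknown graph give the learner more resources than the oracle. Sen and Muralidhara (2010) allow polylogarithmically more queries than the size of an optimal cover. Borgs et al. (2012) allow logarithmically more seeds and a wider view of the graph. Eckles et al. (2019) use exploratory cascades that are not charged to the seeding budget. Online campaigns that count each customer once were studied by Lei et al. (2015) and, for a small known set of influencers, by Lagrée et al. (2017). To our knowledge, the minimax share under equal budgets was not known for either objective.

## 2 Local influence with a small budget

### 2.1 The two objectives

Let $\mathbf M=(p_{k,v})$ be an unknown **symmetric** $d\times d$ matrix with entries in $[0,1]$. In round $t\le n$ the learner plays a node $k_t$ and observes a set $S_{k_t,t}$. This set contains each node $v$ with probability $p_{k_t,v}$, independently across nodes and rounds. A fixed graph is the case $p_{k,v}\in\{0,1\}$. Write $r_k=\sum_v p_{k,v}$ and $r_\star=r_{k^\star}=\max_k r_k$.

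The *total influence* and the *reach* are
$$L_n=\sum_{t\le n}|S_{k_t,t}|,\qquad N_n=\Big|\bigcup_{t\le n}S_{k_t,t}\Big|.$$
Let $L^\star=nr_\star$ and $N^\star$ be their largest expectations over adaptive strategies that know $\mathbf M$. The *guaranteed shares* are
$$\rho_L(\lambda)=\sup\inf_{\mathbf M:\,L^\star\ge\lambda d}\frac{\mathbb E[L_n]}{\lambda d},\qquad \rho_N(\lambda)=\sup\inf_{\mathbf M:\,N^\star\ge\lambda d}\frac{\mathbb E[N_n]}{\lambda d},$$
where the supremum is over strategies that do not know $\mathbf M$.

Throughout, $\theta=n/d\le1/4$, and $n$ is a multiple of $8$ to avoid rounding. We assume $\lambda\ge\theta$, so that the oracle gains at least one node per round on average. The letter $c$ denotes positive universal constants.

### 2.2 Baseline: no identities, or no symmetry

**Proposition 1.** *Let $\lambda\le1/2$. If the learner sees only $|S_{k_t,t}|$, or if $\mathbf M$ may be asymmetric, then both shares are at most $4\theta$.*

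*Proof.* Choose a node $h$ uniformly and fill row $h$ with $p=2\lambda/n$. In the first case fill column $h$ as well. All other entries are zero. Then $L^\star\ge N^\star\ge d(1-e^{-2\lambda})\ge\lambda d$.

The nodes other than $h$ have influence at most $p$, and the law of their feedback does not depend on $h$. So $h$ is played with probability at most $\theta$, and $\mathbb E[N_n]\le\mathbb E[L_n]\le npd(\theta+1/d)\le4\theta\lambda d$. ∎

## 3 The NOMINATE and SIEVE algorithms and results

**Definition 1.** The **attainable share** is
$$\Psi(\lambda,\theta)=\max_{j\in\{1,2,\dots\}}\min\left\{(\lambda/j)^j,\ \theta^{1/(j+1)}\right\}.$$

**Remark 1.** The intuition is as follows. Suppose that ordinary nodes are $\varepsilon$ times as influential as the best ones. Playing at random earns a share $\varepsilon$. Each nomination multiplies the odds that a node is among the best by $1/\varepsilon$, so inspecting nodes with $j$ nominations earns about $\theta\varepsilon^{-j}$. The two shares are equal at $\varepsilon=\theta^{1/(j+1)}$. A larger $j$ is therefore better, until it becomes too unlikely that a good node collects $j$ nominations. That probability is the term $(\lambda/j)^j$.

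Both algorithms end with the same routine. Given a nonempty list $B$ of at most $n/4$ nodes, GREEDY$(B)$ runs for $n/2$ rounds. It plays each node of $B$ once, and then always plays a node of $B$ with the largest average payoff so far. With *total payoffs*, a round pays $|S_{k_t,t}|$. With *distinct payoffs*, it pays the number of influenced nodes that GREEDY has not influenced before.

> **Algorithm 1: NOMINATE**
>
> **Input:** $d$, $n$.
>
> 1. Play $n/2$ independent uniform nodes. Let $X_k$ be the number of these rounds in which $k$ is influenced.
> 2. Let $B$ be the $n/4$ nodes with the largest $X_k$, breaking ties at random.
> 3. Run GREEDY$(B)$ with total payoffs.

**Theorem 1** (proof in Appendix B). *Let $n\ge80\sqrt d\log d$. For every symmetric $\mathbf M$ with $r_\star\ge1$, NOMINATE satisfies*
$$\mathbb E[L_n]\ge c\,nr_\star\,\Psi\!\left(\frac{nr_\star}{4d},\theta\right).$$
*In particular, $\rho_L(\lambda)\ge c\,\Psi(\lambda/4,\theta)$.*

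Ranking ignores overlap. The most nominated nodes could all belong to one clique and influence the same people. SIEVE therefore shortens its list in $j$ stages. In each stage it first plays a few random members of the list, called *scouts*. It then accepts nominations only from random *witnesses* that no scout has reached. Either the scouts win many customers, or the list becomes much shorter. Using random sets to remove frequent elements is known as set sampling (Demaine et al., 2014).

> **Algorithm 2: SIEVE**
>
> **Input:** $d$, $n$, $\lambda\le1$.
>
> **Initialization.** Let $\rho=\Psi(\lambda/256,\theta)$, and let $j$ attain this maximum. Set
> $$a=\frac{\lambda}{256j},\quad m=\Big\lfloor\frac n{4j}\Big\rfloor,\quad\kappa=10^{-4},\quad\pi_i=\kappa\rho^{\,j+1-i}a^{-i}\quad(0\le i\le j).$$
> Let $A_0$ be the set of all nodes and let $W=\emptyset$.
>
> **Sieving phase.** For $i=0,\dots,j-1$:
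>
> 1. Examine the nodes of $A_i$ in order. With probability $\pi_i$, the examined node becomes a scout: play it and add its influenced set to $W$. Halt the algorithm if the total number of scouts reaches $n/4$.
> 2. Play $m$ independent uniform nodes $v_{i,1},\dots,v_{i,m}$ of the graph as witnesses. Let $A_{i+1}$ be the nodes of $A_i$ that are not scouts and are influenced by one of these witnesses lying outside $W$.
>
> **Bandit phase.** Form $B$ by keeping each node of $A_j$ independently with probability $\pi_j$. If $1\le|B|\le n/4$, run GREEDY$(B)$ with distinct payoffs.

SIEVE uses at most $n$ rounds, and any remaining rounds are played arbitrarily. Our main result is that overlap costs only constants.

**Theorem 2** (proof in Section 4). *Let $\rho=\Psi(\lambda/256,\theta)$ and suppose that $n\rho\ge20$. For every symmetric $\mathbf M$ with $N^\star\ge\lambda d$, SIEVE satisfies*
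$$\mathbb E[N_n]\ge c\,\lambda d\,\Psi(\lambda/256,\theta).$$

Since $\rho\ge\theta/256$, the condition $n\rho\ge20$ holds whenever $n\ge72\sqrt d$. No adaptive strategy does better than these two algorithms, up to constants.

**Theorem 3** (proof in Appendix C).

- *(a) If $\lambda\le n$, then $\rho_L(\lambda)\le4\,\Psi(e\lambda,\theta)$.*
- *(b) If $\lambda\le1/2$, then $\rho_N(\lambda)\le128\,\Psi(4e\lambda,\theta)$. This holds even if $\mathbf M$ is known to be a fixed graph.*

**Corollary 1** (proof in Appendix D). *Let $\theta\to0$ with $n\ge80\sqrt d\log d$, and put $\ell=\log(d/n)$.*

*(i) If $\lambda=\theta^u$ for a fixed $u\in(0,1]$, both shares are of order $\theta^{\psi(u)}$, where for every $j\ge1$*
$$\psi(u)=ju\ \text{ on }\Big[\tfrac1{j(j+1)},\tfrac1{j^2}\Big],\qquad\psi(u)=\tfrac1{j+1}\ \text{ on }\Big[\tfrac1{(j+1)^2},\tfrac1{j(j+1)}\Big].$$

*(ii) If $\lambda\in(0,1/2]$ is fixed, both shares equal*
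$$\exp\Big(-(1+o(1))\sqrt{\tfrac12\,\ell\log\ell}\Big).$$
*For the reach, it suffices here that $n\ge d^{\gamma}$ for some fixed $\gamma>0$.*

*(iii) The share $\rho_L(\lambda)$ stays bounded away from zero if and only if $\lambda=\Omega(\ell)$.*

The first regimes of part (i) are:

| $u$ | $[\frac12,1]$ | $[\frac14,\frac12]$ | $[\frac16,\frac14]$ | $[\frac19,\frac16]$ | $[\frac1{12},\frac19]$ |
|---|---|---|---|---|---|
| share | $\lambda$ | $\theta^{1/2}$ | $\lambda^2$ | $\theta^{1/3}$ | $\lambda^3$ |
| nominations $j$ | 1 | 1 | 2 | 2 | 3 |

## 4 Proof of Theorem 2

Put $s=\lambda d/(2n)\ge1/2$. We first replace the oracle by weights $x_k\ge0$ and $0\le y_{k,v}\le p_{k,v}$ such that
$$\sum_kx_k=n,\qquad\sum_vy_{k,v}=s\ \text{ whenever }x_k>0,\qquad\sum_kx_ky_{k,v}\le1\ \text{ for all }v.\tag{1}$$

To construct them, let $z_k$ be the expected number of plays of $k$ by an optimal oracle, and let $w_v=\sum_kz_kp_{k,v}$. The oracle reaches $v$ with probability at most $\min(1,w_v)$, so $\sum_v\min(1,w_v)\ge2ns$. Set $\tilde y_{k,v}=p_{k,v}/\max(1,w_v)$ and $s_k=\sum_v\tilde y_{k,v}$. Then
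$$\sum_kz_k\tilde y_{k,v}=\min(1,w_v)\le1,\qquad\sum_kz_ks_k\ge2ns.$$
Nodes with $s_k<s$ contribute at most $ns$ to the last sum, and we give them zero weights. For the others take $y_{k,v}=\tilde y_{k,v}s/s_k$ and $x_k=z_ks_k/s$. Now $\sum_kx_k\ge n$, and scaling $x$ down gives (1).

Write $x(A)=\sum_{k\in A}x_k$ and $y_k(A)=\sum_{v\in A}y_{k,v}$. The next lemma reduces the problem to finding a short list of large weight.

**Lemma 1** (proof in Appendix A). *The expected payoff of GREEDY$(B)$ is at least*

- *(a) $\frac1{16}nr_k(1-e^{-r_k/3})$ for every $k\in B$, with total payoffs;*
- *(b) $\frac1{32}s\,x(B)(1-e^{-s/6})$ for all weights satisfying (1), with distinct payoffs.*

We have $\rho\le a^j$, $\rho^{j+1}\le\theta$ and $a\le1/(256j)$. Therefore
$$\pi_0\le\kappa\theta,\qquad\pi_j=\kappa\rho a^{-j}\le\kappa,\qquad\frac{\pi_{i+1}}{\pi_i}=\frac1{a\rho}\ge256,\qquad\sum_{i<j}\pi_i\le\kappa.\tag{2}$$
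Also $n\ge20/\rho\ge4j$, so $m\ge n/(8j)$. Let $G$ be the final size of $W$.

**First case: the scouts win many customers.** If $\mathbb E[G]\ge\kappa\rho ns$, the theorem follows from $N_n\ge G$.

**Second case: the scouts win few customers.** Assume from now on that $\mathbb E[G]<\kappa\rho ns$.

*Step 1: the lists are short.* Let $E_i$ be the event that the scouting pass of stage $i$ is completed without halting, and let $W_i$ be the set $W$ after that pass. Let $G_i$ be the increase of $|W|$ in stage $i$. Let $Q_i$ be the number of scouts in stage $i<j$, and let $Q_j=|B|$. Stages that are not reached contribute zero, and $B=\emptyset$ after a halt.

When $k$ is examined, the conditional expected increase of $|W|$ is $\pi_i\sum_{v\notin W}p_{k,v}$. As $W$ only grows,
$$\mathbb E[G_i]\ge\pi_i\,\mathbb E\Big[\mathbf 1_{E_i}\sum_{k\in A_i}\sum_{v\notin W_i}p_{k,v}\Big].$$
A given witness lies outside $W_i$ and influences $k$ with probability $\frac1d\sum_{v\notin W_i}p_{v,k}$. By the symmetry of $\mathbf M$,
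$$\mathbb E[Q_{i+1}]\le\pi_{i+1}\mathbb E\big[\mathbf 1_{E_i}|A_{i+1}|\big]\le\frac{\pi_{i+1}}{\pi_i}\,\frac md\,\mathbb E[G_i]\le\frac{32}{\rho s}\,\mathbb E[G_i].$$
Since $\mathbb E[Q_0]\le\kappa n$, summing over the stages gives a bound that does not depend on $j$:
$$\mathbb E[Q_0+\dots+Q_j]\le33\kappa n.\tag{3}$$

*Step 2: the final candidates do not affect the scouts.* Draw in advance, for every node and every $i<j$, the coin that decides whether the node would become a scout in stage $i$. Let $R$ be the set of nodes for which all $j$ coins fail. Then $B\subseteq A_j\subseteq R$, and by (2) the expected weight outside $R$ is at most $\kappa n$.

Let $\mathcal F$ be generated by these coins, the sets influenced by the scouts, the identities of the witnesses, and the parts of the witnesses' influenced sets that lie outside $R$. A node of $R$ is never a scout. Whether a witness influences it therefore has no effect on the scouts, on the sets $W_i$, or on halting. Given $\mathcal F$, these influences remain independent with their original probabilities.

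It follows that the events $\{k\in B\}$, $k\in R$, are independent given $\mathcal F$. Define $\sigma_{k,0}=1$ and
$$\sigma_{k,i+1}=\sigma_{k,i}\Big(1-\prod_{t\le m}\big(1-y_{k,v_{i,t}}\mathbf 1\{v_{i,t}\notin W_i\}\big)\Big).$$
Since $p_{v,k}=p_{k,v}\ge y_{k,v}$, if the algorithm does not halt we have
$$\mathbb P(k\in B\mid\mathcal F)\ge\pi_j\sigma_{k,j}\qquad(k\in R).\tag{4}$$

*Step 3: enough weight survives.* Let $V_i=\sum_{k\in R}x_k\sigma_{k,i}$ and $b_i=na^i/2$. Note that $b_i\ge b_j\ge n\rho/2$. Condition on the coins and on everything up to the end of scouting pass $i$. Suppose that $E_i$ holds, that $V_i\ge b_i$, and that $|W_i|\le\rho ns/8$.

By (1), $\sum_kx_ky_k(W_i)\le|W_i|$. So the nodes with $y_k(W_i)>s/2$ have total weight at most $\rho n/4\le b_i/2$. For every other node of positive weight, the factor multiplying $\sigma_{k,i}$ has conditional mean at least
$$1-\Big(1-\frac s{2d}\Big)^m\ge\frac{ms}{4d}\ge\frac\lambda{64j}=4a.$$
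Hence the conditional mean $\mu$ of $V_{i+1}$ is at least $4a\cdot b_i/2=2b_{i+1}$.

The variable $V_{i+1}$ is a function of $m$ independent witnesses. Let $\Delta_t$ be its decrease when witness $t$ is omitted. By (1),
$$0\le\Delta_t\le\sum_kx_ky_{k,v_{i,t}}\le1.$$
Moreover $\sum_t\Delta_t\le V_{i+1}$, because $\sum_tq_t\prod_{t'\ne t}(1-q_{t'})\le1-\prod_t(1-q_t)$ for all $q_t\in[0,1]$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Chapter 3) bounds the conditional variance by the conditional mean of $\sum_t\Delta_t^2$, which is at most $\mu$.

By Chebyshev's inequality, $V_{i+1}<b_{i+1}$ has conditional probability at most $4/\mu\le2/b_{i+1}$. Over all stages, these bounds sum to at most
$$\frac4{b_j}\le\frac8{n\rho}\le\frac25.$$

**Conclusion.** Let $\beta=\mathbb E[|B|\mid\mathcal F]$. Markov's inequality and (3) give
$$\mathbb P(\text{halt})\le132\kappa,\qquad\mathbb P(\beta>n/8)\le264\kappa.$$
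Markov's inequality also gives
$$\mathbb P(G>\rho ns/8)\le8\kappa,\qquad\mathbb P(V_0<b_0)\le2\kappa.$$
Let $\xi\in\mathcal F$ be the event that the algorithm does not halt, $\beta\le n/8$, and $V_j\ge b_j$. By Step 3, $\mathbb P(\xi)\ge1-406\kappa-2/5\ge1/2$.

On $\xi$, the event $|B\setminus\{k\}|<n/4$ has conditional probability at least $1/2$. It is conditionally independent of $\{k\in B\}$ and implies $|B|\le n/4$. By (4),
$$\mathbb E\big[x(B)\,\mathbf 1\{|B|\le n/4\}\big]\ge\tfrac14\pi_jb_j=\tfrac18\kappa\rho n.$$
Lemma 1(b) and $s\ge1/2$ now give
$$\mathbb E[N_n]\ge\frac{\kappa}{256}\,(1-e^{-1/12})\,\rho ns=c\rho\lambda d.\qquad∎$$

### 4.1 Discussion

**Comparison with BARE.** Let $\lambda=nr_\star/d\le\log^2d$. On an undirected graph, the detectable horizon of Carpentier and Valko satisfies $T_\star\le\lceil\sqrt{dn/r_\star}\rceil\le(\sqrt\lambda+1)d/r_\star$. Their detectable gap is at least $144d\log(nd)/T_\star\ge r_\star$. The detectable dimension therefore equals $d$, and their regret bound reduces to the trivial $O(nr_\star)$. This range contains all of Corollary 1(i) and (ii), as well as the threshold in (iii).

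**Very small budgets.** Our conditions on $n$ may not be the weakest possible, but some condition is necessary. Take $d=n^{13}$. Place the instance of Appendix C(a), with parameter $\lambda'=n^{-2}$, on a uniformly random set of $d'=n^9$ nodes, and leave the other nodes isolated. Both oracles obtain at least $n^7/2$, so the formula would predict a share of order $n^{-6}$.

The learner sees only empty sets until it plays a node of the hidden set. This happens with probability at most $nd'/d=n^{-3}$, and given the set it is independent of the position of the hub. By Appendix C(a), the learner then earns a share $O(\Psi(en^{-2},n^{-8}))=O(n^{-4})$ on average over the hub. Both guaranteed shares are thus $O(n^{-7})$.

**Prior knowledge.** NOMINATE has no parameters, while SIEVE takes a lower bound on $N^\star$. If none is available and $n\ge72\sqrt d$, one can draw $\lambda$ uniformly from $\{\theta,2\theta,4\theta,\dots\}\cap(0,1]$. The draw is within a factor of two below $N^\star/d$ with probability $\Omega(1/\log(d/n))$, so this costs a further logarithmic factor.

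## 5 Conclusion

Revealed identities remain useful far below the budget needed for small regret. One formula gives their worst-case value, whether customers buy repeatedly or only once. A single nomination, as in the friendship paradox, gives only the first two pieces of that formula. We have not optimized the constants. Two questions remain open: the minimax share for the small budgets that our theorems exclude, and whether the optimal reach can be attained without knowing $\lambda$.

## Appendix A. Proof of Lemma 1

We use the fact that a running average has a positive chance of never falling far below its mean, as in the analysis of greedy bandit play by Bayati et al. (2020).

Fix $\mu>0$ and $k\in B$. Let $g_1,g_2,\dots$ be the successive payoffs of $k$, and let $u_1\ge u_2\ge\dots$ be their conditional means. Call $k$ *unlucky* if, for some $i\ge1$,
$$u_i\ge\mu\quad\text{and}\quad g_1+\dots+g_i<i\mu/4.$$
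Given the past, $g_i$ is a sum of independent Bernoulli variables, so
$$\mathbb E[e^{-g_i}\mid\text{past}]\le e^{-(1-1/e)u_i}\le e^{-7u_i/12}.$$
The product of $e^{7\mu/12-g_i}$ over the plays so far with $u_i\ge\mu$ is thus a nonnegative supermartingale starting at $1$. It exceeds $e^{\mu/3}$ at some time if $k$ is unlucky. By the maximal inequality, $k$ is unlucky with probability at most $e^{-\mu/3}$.

Call the run *sustained* if every node played after the initial pass has average at least $\mu/4$ when it is chosen. In a sustained run, a node played $T$ times pays at least $(T-1)\mu/4$. The total payoff is then at least $(n/2-|B|)\mu/4\ge n\mu/16$.

If the run is not sustained, then at some time all averages are below $\mu/4$. Each node of $B$ is then either unlucky or has conditional mean below $\mu$.

For (a), take $\mu=r_k$. The conditional mean of $k$ never changes, so the run is sustained unless $k$ is unlucky.

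For (b), take $\mu=s/2$. Let $B'$ be the nodes of $B$ that are not unlucky, and let $Z$ be the set influenced by GREEDY. If the run is sustained, $|Z|\ge ns/32\ge s\,x(B')/32$. Otherwise every $k\in B'$ has $\sum_{v\notin Z}p_{k,v}<s/2$, so $y_k(Z)\ge s/2$ when $x_k>0$. By (1),
$$|Z|\ge\sum_kx_ky_k(Z)\ge s\,x(B')/2.$$
In both cases $|Z|\ge s\,x(B')/32$, and $\mathbb E[x(B')]\ge(1-e^{-s/6})\,x(B)$. ∎

## Appendix B. Proof of Theorem 1

For a binomial variable $X$ with mean $\mu$ and an integer $i\ge1$,
$$\tfrac12\min(1,\mu/i)^i\le\mathbb P(X\ge i)\le(e\mu/i)^i,\tag{5}$$
where the left inequality requires at least $i$ trials. The right inequality is a union bound. For $\mu\ge i$, the left one holds because a binomial median is at least $\lfloor\mu\rfloor$ (Kaas and Buhrman, 1980). For $\mu<i$, obtain $X$ from a binomial with mean $i$ by keeping each success with probability $\mu/i$.

Put $\lambda=nr_\star/d\ge\theta$, $\rho=\Psi(\lambda/4,\theta)\le1$ and $\delta=10^{-3}$. By symmetry, $X_k$ is binomial with $n/2$ trials and mean $nr_k/(2d)$. We break ties by ranking $X_k+U_k$, with independent $U_k$ uniform on $(0,1)$.

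**Large $\lambda$.** Suppose that $\lambda\ge16\log d$, and let $j=\lfloor\lambda/4\rfloor\ge\lambda/8$. By (5), $\mathbb P(X_{k^\star}\ge j)\ge1/2$. A node with $r_k\le\delta r_\star$ has $\mathbb P(X_k\ge j)\le(4e\delta)^j\le d^{-2}$. So with probability at least $1/4$ the top node has $r_k>\delta r_\star$, and Lemma 1(a) gives $\mathbb E[L_n]\ge cnr_\star$.

**Small $\lambda$.** Now let $\lambda<16\log d$. Let $j$ be the largest maximizer in $\Psi(\lambda/4,\theta)$, and set
$$a=\frac\lambda{4j},\qquad\eta=\theta^{1/(j+1)},\qquad\text{so that }\rho=\min(a^j,\eta).$$
If $\lambda/4\ge j+1$, the index $j+1$ would be at least as good. Hence $a<2$. If $j\ge11\log d$, then $a<1/e$ and $a^j<d^{-11}$, which contradicts $\rho\ge\theta/4\ge1/d$. Hence $j+1\le12\log d\le n/2$.

Let $\alpha=\rho/\min(1,a)^j\le1$. Say that $k$ *passes* if $X_k+U_k>j+1-\alpha$. Then
$$\mathbb P(k\text{ passes}\mid X_k)=\alpha\mathbf 1\{X_k\ge j\}+(1-\alpha)\mathbf 1\{X_k\ge j+1\}.\tag{6}$$
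The mean of $X_{k^\star}$ is $2aj$, so by (5) the node $k^\star$ passes with probability at least $\rho/2$.

Call $k$ *weak* if $r_k\le\delta\max(1,\eta r_\star)$. If $r_k\le\delta$, it passes with probability at most $\mathbb E[X_k]\le\delta\theta$. If $r_k\le\delta\eta r_\star$, then $\mathbb E[X_k]\le2aj\delta\eta$, and it passes with probability at most
$$\alpha(2ea\delta\eta)^j+(2ea\delta\eta)^{j+1}\le\rho(4e\delta\eta)^j+(4e\delta\eta)^{j+1}\le8e\delta\theta.$$
By Markov's inequality, fewer than $n/8$ weak nodes pass with probability at least $1-64e\delta\ge3/4$. Let $H$ be the number of passing nodes other than $k^\star$.

*First case: $\mathbb P(H\ge n/8)\ge1/2$.* With probability at least $1/4$, the top $n/8$ nodes all pass and one of them is not weak. That node is in $B$, and Lemma 1(a) gives $\mathbb E[L_n]\ge cn\eta r_\star\ge cn\rho r_\star$.

*Second case: $\mathbb P(H\ge n/8)<1/2$.* We couple the exploration sample with a sample conditioned on $k^\star$ passing. Primes refer to the conditioned sample.

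A binomial $X$ conditioned on $X\ge i$ stochastically dominates $X$. It is dominated by $X+i$, as one sees by conditioning on the time of the $i$th success. By (6), the law of $X'_{k^\star}$ is a mixture of two such laws, with $i=j$ and $i=j+1$. The quantile coupling therefore gives
$$X_{k^\star}\le X'_{k^\star}\le X_{k^\star}+j+1.$$

Given $X_{k^\star}$, the sample consists, up to order, of $X_{k^\star}$ independent rounds conditioned to influence $k^\star$ and of independent rounds conditioned not to. We obtain the conditioned sample by replacing $X'_{k^\star}-X_{k^\star}$ rounds of the second kind with fresh rounds of the first kind. We keep $U_k$ for all $k\ne k^\star$.

A node that newly passes must be influenced in a fresh round. By the independence across nodes, each fresh round influences on average at most $r_\star$ nodes other than $k^\star$. Hence
$$\mathbb E[(H'-H)_+]\le(j+1)r_\star\le\frac{192\,d\log^2d}{n}\le\frac n{32}.$$
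It follows that $\mathbb P(H'<n/4)\ge1/2-1/4$. If $k^\star$ passes and fewer than $n/4$ other nodes do, then $k^\star\in B$. So $\mathbb P(k^\star\in B)\ge\rho/8$, and Lemma 1(a) gives $\mathbb E[L_n]\ge cn\rho r_\star$.

The statement about $\rho_L$ follows because $\Psi$ is nondecreasing in its first argument. ∎

## Appendix C. Proof of Theorem 3

For $\Lambda\ge\theta$, let $j\ge0$ be the smallest integer with $(\Lambda/(j+1))^{j+1}\le\theta^{1/(j+2)}$, and let $\varepsilon=\theta^{1/(j+1)}$. Then
$$\Big(\frac\Lambda{j+1}\Big)^{j+1}\le\Psi(\Lambda,\theta),\qquad\theta\le\varepsilon=\theta\varepsilon^{-j}\le\Psi(\Lambda,\theta).\tag{7}$$
Indeed, the first quantity is term $j+1$ of the maximum. If $j\ge1$, minimality shows that $\varepsilon$ is term $j$. If $j=0$, then $\varepsilon=\theta\le\min(\Lambda,\sqrt\theta)$.

**(a) Total influence.** Take $\Lambda=e\lambda$ and $p=\lambda/n$. Under $\mathbb P_h$, row and column $h$ of $\mathbf M$ equal $p$ and all other entries equal $\varepsilon p$. Under $\mathbb P_0$, all entries equal $\varepsilon p$. In instance $h$ we have $L^\star=\lambda d$, and every node other than the hub $h$ has influence at most $\varepsilon pd+p\le2\varepsilon pd$.

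Let $T_h$ be the first round in which $h$ is played. Let $X$ count the rounds $t\le n$ with $t<T_h$ in which $h$ is influenced. Under $\mathbb P_h$, $X$ is dominated by a binomial with mean $\lambda$. The likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ on the observations before $T_h$ is at most $\varepsilon^{-X}$. Splitting according to whether $X\le j$ gives
$$\mathbb P_h(T_h\le n)\le\varepsilon^{-j}\,\mathbb P_0(T_h\le n)+\Big(\frac{e\lambda}{j+1}\Big)^{j+1}.$$
Since $\sum_h\mathbb P_0(T_h\le n)\le n$, the average over $h$ is at most $2\Psi(\Lambda,\theta)$ by (7). Finally,
$$\mathbb E_h[L_n]\le\lambda d\,\big(2\varepsilon+\mathbb P_h(T_h\le n)\big),$$
whose average over $h$ is at most $4\lambda d\,\Psi(\Lambda,\theta)$.

**(b) Reach.** Take $\Lambda=4e\lambda$ and $p=4\lambda/n$, and write $\Psi=\Psi(\Lambda,\theta)$. Draw one graph before the game, as follows. Each node joins a set $\mathcal H$ of hubs independently with probability $\theta$. Given $\mathcal H$, each pair of distinct nodes is independently an edge, with probability $p$ if it contains a hub and $\varepsilon p$ otherwise.

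By (5), $|\mathcal H|\ge n$ with probability at least $1/2$. In that case fix $n$ hubs. The number of other nodes adjacent to one of them is binomial, with mean at least
$$\tfrac34d(1-e^{-4\lambda})\ge\tfrac54\lambda d\ge\lambda d+1.$$
By (5) again, $\mathbb P(N^\star\ge\lambda d)\ge1/4$.

Since the graph is fixed, we may assume that the learner never repeats a node. We also tell it, after each play, whether the played node is a hub. Every revealed pair then has an endpoint of known type, so the likelihood of the history factorizes over the types of the unplayed nodes. For an unplayed node with $X$ revealed edges, the likelihood ratio of hub to non-hub is at most $\varepsilon^{-X}$. Its posterior probability of being a hub is therefore at most $\theta\varepsilon^{-X}$.

Thus the expected number of hubs played while they have at most $j$ revealed edges is at most $n\theta\varepsilon^{-j}\le n\Psi$. Given $\mathcal H$, each round reveals a new edge to a given unplayed hub with probability $p$. By (5) and (7), that hub collects $j+1$ edges before being played with probability at most $\Psi$. As $\mathbb E|\mathcal H|=n$, the learner plays at most $2n\Psi$ hubs in expectation.

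Given $\mathcal H$ and the past, a play reveals on average at most $pd$ new edges if the node is a hub, and at most $\varepsilon pd+p|\mathcal H|$ otherwise. The expected number of revealed edges is at most
$$2n\Psi pd+npd(\varepsilon+\theta)\le16\lambda d\,\Psi.$$
Every reached node is an endpoint of a revealed edge, so $\mathbb E[N_n]\le32\lambda d\,\Psi$. Conditioning on $N^\star\ge\lambda d$ multiplies this bound by at most $4$. Some graph with $N^\star\ge\lambda d$ therefore has $\mathbb E[N_n]\le128\lambda d\,\Psi$. ∎

## Appendix D. Proof of Corollary 1

By Theorems 1–3, it suffices to evaluate $\Psi(K\lambda,\theta)$ for a fixed $K>0$.

**(i)** For small $\theta$, the terms with $j\ge2/u$ are uniformly $O(\theta^2)$, while the first term is $\Omega(\theta)$. Each of the finitely many remaining terms is of order $\theta^{\max(ju,\,1/(j+1))}$.

Let $u\in[(j+1)^{-2},j^{-2}]$. The exponent of index $j$ is at most $\min(1/j,(j+1)u)$. Smaller indices have exponent at least $1/j$, and larger ones at least $(j+1)u$. So $\psi(u)=\max(ju,1/(j+1))$, which is the stated function.

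**(ii)** We have
$$-\log\Psi(K\lambda,\theta)=\min_{j\ge1}\max\Big\{j\log\frac j{K\lambda},\ \frac\ell{j+1}\Big\}.$$
At $j_0=\lfloor\sqrt{2\ell/\log\ell}\rfloor$, both entries are $(1+o(1))\sqrt{\frac12\ell\log\ell}$. The first is larger for $j>j_0$, and the second is larger for $j<j_0$. This gives the asymptotics. It also gives $\Psi=d^{-o(1)}$, so the condition of Theorem 2 eventually holds when $n\ge d^\gamma$.

**(iii)** If $\Psi(e\lambda,\theta)\ge b$ for a fixed $b\in(0,1)$, then some $j$ satisfies $j+1\ge\ell/\log(1/b)$ and $e\lambda/j\ge b^{1/j}\ge b$. Hence $\lambda=\Omega(\ell)$. Conversely, if $\lambda=\Omega(\ell)$, the index $j=\lfloor\lambda/4\rfloor$ gives $\Psi(\lambda/4,\theta)\ge e^{-4\ell/\lambda}=\Omega(1)$. ∎
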